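# Superlinear Numbers of Local Minima for Shekel Functions and Bounds for Counting them under a Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** A Shekel function is a sum of $m$ wells $-w_k/(\|x-a_k\|^2+c_k)$, and it is usually presented as a test problem with $m$ local minima. This paper asks how many it can have. With suitable positive weights $w_k$ we construct $\Omega(m^{3/2})$ non-degenerate local minima in two variables, and $\Omega(m^{7/3})$ in three or more. With unit weights we construct $\Omega(m^{7/6-\gamma})$, for every fixed $\gamma>0$, in three or more variables. In five or more variables these wells can be identical. The paper then counts only those minima that are separated by barriers of relative height $\varepsilon$. In any fixed dimension $n$ their number is $O(m\ln^{n-1}(1/\varepsilon))$. For $n=2,3$ and $m\ge\ln^n(1/\varepsilon)$, weighted wells attain this order up to a factor $(\ln\ln(1/\varepsilon))^{n-1}$. The exact order without a tolerance is left open.

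**Keywords** Shekel function · Multiple minima · Test problems · Harmonic polynomials · Positive cubature

## 1 Introduction

The subject of this paper is the number of local solutions of the Shekel problem (SP)

$$
\text{(SP)}\qquad \min_{x\in\mathbb R^n} f(x)=-S(x),\qquad S(x)=\sum_{k=1}^m\frac{w_k}{y_k(x)},\qquad y_k(x)=\|x-a_k\|^2+c_k. \tag{1}
$$

We call $S$ a *sum of $m$ wells*. The following holds in all sections.

**Assumption A0:** The weights $w_k$ and the parameters $c_k$ are positive.

García-Palomares, García-Urrea and Rodríguez-Hernández [10, Section 5] use SP, with $n=5$, $m=30$ and $w_k=1$, to test an algorithm that returns a list of minimizers. They describe their instance as having 30 minima, and they relate the appropriate population size to the number of minima, which is generally unknown. One minimum per well is also the count quoted for the classical instances of SP [13]. This suggests a question: how long can the list be for a function with $m$ wells?

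Let $N_n(m)$ be the largest number of non-degenerate local minimizers of (1) with at most $m$ wells. Since numerical work has limited precision, a point stressed in [10, Section 4], we also use a second count. A finite set of local minimizers is *$\varepsilon$-separated* if every path joining two of its members $x,x'$ contains a point $u$ with

$$
S(u)\le(1-\varepsilon)\min\{S(x),S(x')\}. \tag{2}
$$

In other words, to pass from one to the other, $f$ must climb a hill of relative height $\varepsilon$. Let $N_n(m,\varepsilon)$ be the largest size of such a set, and put $L=\ln(1/\varepsilon)$, with $0<\varepsilon\le1/20$. Table 1 collects our results.

**Table 1** Bounds up to factors that depend only on $n$ and on $\gamma\in(0,1/6)$.

| Minima counted | Wells | Dimension | Attained | Never exceeded |
|---|---|---|---|---|
| non-degenerate | weighted | $n=2$ | $m^{3/2}$ | $m^2$ |
| non-degenerate | weighted | $n\ge3$ | $m^{7/3}$ | $m^n$ |
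| non-degenerate | $w_k=1$ | $n\ge3$ | $m^{7/6-\gamma}$ | $m^n$ |
| non-degenerate | $w_k=c_k=1$ | $n\ge5$ | $m^{7/6-\gamma}$ | $m^n$ |
| $\varepsilon$-separated, $m\ge L^n$ | weighted | $n=2,3$ | $m(L/\ln L)^{n-1}$ | $mL^{n-1}$ |

The closest earlier work concerns other kernels. Sums of isotropic Gaussians can have superlinearly many modes when the dimension grows with $m$ [7], and elongated Gaussians give $\binom mn+m$ modes [1]. The equilibria of point charges are studied in [9]. Configurations in $\mathbb R^3$ with nearly $25/7$ equilibria per charge are built in [8]. In [2], small charges on the axis of a triangle of larger ones yield 24 equilibria from five charges, and we also place light wells on the axis of a heavier configuration. The upper bound of order $m^n$ is a standard algebraic estimate; see [8,14] for inverse square potentials. For the functions (1) we know of no earlier superlinear lower bound in a fixed dimension.

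Section 2 shows that, in at most three variables, a small number of distant wells can imitate any polynomial. Section 3 uses this fact to carve many valleys, so that each additional well creates a minimum in all of them at once. Section 4 bounds the number of $\varepsilon$-separated minima from both sides. Section 5 indicates what remains open.

## 2 Description of the tools

We work with the local maximizers of $S$. The norm is Euclidean, and $\|P\|_1$ denotes the sum of the absolute values of the coefficients of a polynomial $P$. We write $\hat x$ for $x$ with zero coordinates appended. Thus $y_k(x)=\|\hat x-b_k\|^2$, where $b_k=(a_k,\sqrt{c_k})$.

The generating function of the Chebyshev polynomials $U_j$ of the second kind gives, for vectors $\|\xi\|<\|b\|$ at an angle $\phi$,

$$
\frac1{\|\xi-b\|^2}=\sum_{j\ge0}\frac{Z_j(\xi,b)}{\|b\|^{2j+2}},\qquad Z_j(\xi,b)=\|\xi\|^j\|b\|^jU_j(\cos\phi). \tag{3}
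$$

Here $Z_j$ is a homogeneous polynomial of degree $j$ in each argument, and $|U_j|\le j+1$ on $[-1,1]$. Hence, if $s=\|\xi\|/\|b\|\le1/2$, the terms with $j>t$ add up in absolute value to at most

$$
(2t+6)\,s^{t+1}\,\|b\|^{-2}. \tag{4}
$$

### 2.1 Polynomials as sums of wells

The kernel in (3) is the Newtonian kernel of $\mathbb R^4$. We use the classical representation of a harmonic function by a layer of charge on a sphere. Let $\Sigma=\{b\in\mathbb R^4:\|b\|=1,\ b_4>0\}$.

**Lemma 1** *Let $P\ne0$ be a polynomial on $\mathbb R^3$ of degree at most $t$, with $P(0)=0$, and let $B=6^t\|P\|_1$. There is a measure $\mu$ on $\Sigma$, with positive continuous density and total mass $B$, such that*

$$
\int_\Sigma\frac{d\mu(b)}{\|\hat x-b\|^2}=B+P(x),\qquad \|x\|<1. \tag{5}
$$

**Proof** The polynomial

$$
H(x,x_4)=\sum_{i\ge0}\frac{(-1)^ix_4^{2i}}{(2i)!}\,\Delta^iP(x)
$$

is harmonic on $\mathbb R^4$, is even in $x_4$, and equals $P$ when $x_4=0$. Since $\|\Delta^iP\|_1\le t^{2i}\|P\|_1$, we have $\|H\|_1\le\|P\|_1\cosh t$. Let $H_1,\dots,H_t$ be its homogeneous parts. As $(t+1)\cosh t<6^t$, the function $\omega=B+\sum_j(j+1)H_j$ is positive on the unit sphere.

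Let $\sigma$ be the uniform probability measure on that sphere. In $\mathbb R^4$, $(j+1)Z_j$ is the reproducing kernel of the spherical harmonics of degree $j$ [3, Chapter 5]. By (3) and orthogonality,

$$
\int\omega(b)\,\|\xi-b\|^{-2}\,d\sigma(b)=B+H(\xi),\qquad\|\xi\|<1.
$$

For $\xi=\hat x$ the integrand is even in $b_4$, so $d\mu=2\omega\,d\sigma$ on $\Sigma$ satisfies (5). Taking $x=0$ gives its mass. □

We discretize $\mu$ with two known results. In both, $J$ is a bounded continuous map from $\Sigma$ to a real vector space of dimension $d$.

**Q1.** (Tchakaloff's theorem, in the form given in [4].) The integral $\int J\,d\mu$ is a combination, with positive coefficients, of at most $d$ values of $J$.

**Q2.** (Seymour and Zaslavsky [12].) Since $\Sigma$ is path connected and $\mu$ is finite with full support, $B^{-1}\int J\,d\mu$ is the arithmetic mean of the values of $J$ on some finite subset of $\Sigma$.

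**Lemma 2** *Let $n\le3$ and $R\ge1$. Let $P\ne0$ be a polynomial on $\mathbb R^n$ of degree at most $t$, with $P(0)=0$. There is a sum $S_0$ of at most $\binom{2t+n}{n}$ wells such that $S_0(0)\le(6R)^t\|P\|_1$ and*

$$
|S_0(x)-S_0(0)-P(x)|\le(2t+3)\,\|P\|_1\left(\frac{6\|x\|^2}{R}\right)^{t},\qquad \|x\|\le R/2. \tag{6}
$$

**Proof** Apply Lemma 1 to $P(Rx)$, regarded as a polynomial on $\mathbb R^3$. Then $B\le(6R)^t\|P\|_1$.

For $b\in\Sigma$, the function $x\mapsto\|\hat x-b\|^{-2}$ on $\mathbb R^n$ is a well. Its center $a$ consists of the first $n$ coordinates of $b$, and $c=1-\|a\|^2>0$. Let $J(b)$ be its Taylor polynomial of degree $2t$ at the origin. By (5) and Q1, some sum $E$ of at most $\binom{2t+n}n$ such wells has Taylor polynomial $B+P(Rx)$. Its weights add up to $E(0)=B$, so (4) gives

$$
|E(x)-B-P(Rx)|\le B(4t+6)\|x\|^{2t+1},\qquad\|x\|\le1/2.
$$

The function $S_0(x)=E(x/R)$ is again a sum of wells, and it satisfies (6). □

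**Remark 1** As $R\to\infty$, the error (6) tends to zero uniformly on bounded sets, while the number of wells stays bounded. The restriction $n\le3$ is necessary. On any four-dimensional subspace a well has negative Laplacian, so $P=\|x\|^2$ cannot be approximated in this way.

### 2.2 Traps

A compact set $\mathcal B$ is a *trap* of a continuous function $G$ if $\max_{\mathcal B}G>\max_{\partial\mathcal B}G$. When we speak of several traps, their interiors are understood to be disjoint. The *depth* of a trap of $S$ is $1-\max_{\partial\mathcal B}S/\max_{\mathcal B}S$. Traps, and strict lower bounds on their depths, survive small uniform perturbations.

**Lemma 3** *Let a sum of wells $S$ have $p$ traps of depth greater than $\varepsilon$. Then:*

*(a) $S$ has an $\varepsilon$-separated set of $p$ local maximizers;*

*(b) a sum of $q$ sufficiently distant translates of $S$ has $pq$ traps of depth greater than $\varepsilon$;*

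*(c) an arbitrarily small change in the parameters $(a_k,c_k)$ of any one well gives a sum with a non-degenerate local maximizer in each trap.*

**Proof** For (a), take a maximizer of $S$ on each trap. These are interior points, and a path between two of them meets both boundaries, which gives (2). Part (b) holds because $S$ vanishes at infinity.

For (c), put $v=x-a_k$. The derivatives of $\nabla S(x)$ with respect to $a_k$ and $c_k$ are

$$
2w_ky_k^{-2}\,(I-4vv^T/y_k)\qquad\text{and}\qquad 4w_ky_k^{-3}\,v.
$$

Together their ranges span $\mathbb R^n$. By the parametric Sard theorem, all critical points of $S$ are non-degenerate for almost every $(a_k,c_k)$. □

**Remark 2** Appending zeros to the centers extends $S$ to more variables $(x,u)$. The extension is even in $u$, has a negative definite Hessian in $u$ at $u=0$, and satisfies $S(x,u)\le S(x,0)$. It therefore preserves non-degenerate maximizers and $\varepsilon$-separation, and every lower bound passes to higher dimensions.

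**Remark 3** Thirty wells of unit weight in five variables need not give 30 minima. Put six wells at the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^5$, with a small common $c$. A small ball around each vertex is a trap. The origin is a critical point with Hessian $\left(-12(1+c)^{-2}+\tfrac{48}5(1+c)^{-3}\right)I$, which is negative definite. Five distant copies give at least 35 minima. We make no claim about the particular data of [10].

### 2.3 A row and a ring

For $n=2,3$ we write $z=x_n$ and $r^2=x_1^2+\dots+x_{n-1}^2$. The *row* of $M$ wells is

$$
A(x)=\sum_{k=1}^M\frac1{r^2+(z-10k)^2+1}.
$$

Since $2\sum_{j\ge0}(10j+5)^{-2}=\pi^2/100<1/10$, we have for $r\le2$ and $1\le k\le M$

$$
0<A\le\tfrac{11}{10},\qquad A\ge\tfrac15\ \text{ if } z=10k,\qquad A\le\tfrac1{10}\ \text{ if } z=10k\pm5. \tag{7}
$$

For $n=3$ let $\theta$ be the polar angle. The *ring* $W$ is the sum of $K\ge2$ wells with unit weights, $c=100K$, and centers $(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K,0)$, $j=1,\dots,K$.

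**Lemma 4** *We have $0<W\le1/100$. For fixed $r>0$ and $z$, $W$ is a strictly increasing function of $\cos K\theta$.*

**Proof** The first claim follows from $c=100K$. The $j$-th term of $W$ is a multiple of a Poisson kernel, namely $\alpha\sum_{l\in\mathbb Z}s^{|l|}e^{il(\theta-2\pi j/K)}$, where $\alpha>0$ and $s\in(0,1)$ depend only on $(r,z)$. Summing over $j$ leaves the multiples of $K$, so

$$
W=\frac{K\alpha\,(1-s^{2K})}{1-2s^K\cos K\theta+s^{2K}}.\qquad\square
$$

## 3 Multiple minima

### 3.1 Weighted wells

Let $T_D$ be the Chebyshev polynomial of the first kind. Its recurrence gives $\|T_D\|_1\le3^D$. The points $\cos(i\pi/D)$ divide $[-1,1]$ into $D$ *basic intervals*. Each contains a zero of $T_D$, and $T_D^2=1$ at its endpoints.

Our first construction surrounds the row with $D^{n-1}$ straight valleys.

**Lemma 5** *There is an absolute constant $C_0$ such that, for $n\in\{2,3\}$ and every integer $D\ge1$, some sum of at most $C_0D^n$ wells in $\mathbb R^n$ has $D^{2n-1}$ traps of depth greater than $(2D)^{-C_0D}$.*

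**Proof** Let $P=-2\sum_{j<n}T_D(x_j)^2$, $t=2D$ and $M=D^n$. Consider the $D^{n-1}M$ boxes in which each $x_j$, $j<n$, ranges over a basic interval and $|z-10k|\le5$, with $1\le k\le M$. By (7), each box contains a point where $P+A\ge1/5$, while $P+A\le1/10$ on its boundary.

The boxes lie in $\|x\|\le20M$, and $\|P-P(0)\|_1\le4\cdot3^t$. Apply Lemma 2 to $P-P(0)$ with $R=10^4(20M)^2$. On the boxes, the error (6) is at most $4(2t+3)(0.0018)^t\le1/40$.

The sum $S=S_0+A$ has at most $(4D+1)^n+D^n$ wells. On each box its maximum exceeds its boundary maximum by at least $1/20$, and $S\le4(18R)^t+6$. Since $R=4\cdot10^6D^{2n}$, the depth has the stated bound. □

In three variables the valleys can be cylinders, on which the row and the ring act in independent directions.

**Theorem 1** *There is an absolute constant $C$ such that, for all $m\ge1$,*

$$
N_2(m)\ge m^{3/2}/C,\qquad N_n(m)\ge m^{7/3}/C\quad(n\ge3).
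$$

**Proof** A single well has a non-degenerate maximizer, so we may assume that $m$ is large. The first bound follows from Lemmas 5 and 3(c) with $D=\lfloor(m/C_0)^{1/2}\rfloor$.

For the second, let $n=3$, $D\ge2$, $M=K=D^3$, and

$$
G=P+A+W,\qquad P=-2\,T_D(r^2-2)^2.
$$

Consider the $DMK=D^7$ cells

$$
r^2-2\in\text{a basic interval},\qquad|z-10k|\le5,\qquad|\theta-2\pi j/K|\le\pi/K.
$$

By (7), each cell contains a point where $G\ge1/5$. On its two cylindrical faces $G<0$, and on its two horizontal faces $G\le0.11$. At a point of either remaining face, Lemma 4 shows that $G$ is strictly smaller than at the point of the cell with the same $(r,z)$ and $\theta=2\pi j/K$. By compactness, every cell is a trap of $G$.

Apply Lemma 2 to $P-P(0)$ with $t=4D$. For large $R$ all the cells are traps of $S_0+A+W$, which has at most $(8D+1)^3+2D^3$ wells. Take $D$ to be the integer part of a small constant multiple of $m^{1/3}$, and use Lemma 3(c) and Remark 2. □

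### 3.2 Unit weights and identical wells

The wells of $S_0$ are very heavy, whereas the formulation in [10] has $w_k=1$. We now obtain the necessary weight from many rotated copies of a fixed configuration. The resulting symmetry also multiplies the number of minima.

**Theorem 2** *Let $0<\gamma<1/6$. There is a constant $C_\gamma$ such that, for every $m\ge1$, some instance of SP with at most $m$ wells has at least $m^{7/6-\gamma}/C_\gamma$ non-degenerate local minimizers in each of the following classes:*

*(a) $n\ge3$ and $w_k=1$ for all $k$;*

*(b) $n\ge5$ and $w_k=c_k=1$ for all $k$.*

**Proof** (a) By Remark 2 we may take $n=3$, and we may again assume that $m$ is large. Fix $t=\lceil1/\gamma\rceil$. Apply Lemma 1 to $-r^4$ and to $r^2$, and then apply Q2 to the Taylor polynomials of degree $t$ of the wells. We obtain sums $E_1,E_2$ with unit weights, and numbers $\alpha_1,\alpha_2>0$, all depending only on $\gamma$, such that near the origin

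$$
E_1(x)=E_1(0)-\alpha_1r^4+O(\|x\|^{t+1}),\qquad E_2(x)=E_2(0)+\alpha_2r^2+O(\|x\|^{t+1}). \tag{8}
$$

Let $K$ be large, let $M=\lceil K^{1/6-\gamma}\rceil$, and let $Q$ be the rotation by $2\pi/K$ about the $z$ axis. Define

$$
F_i(x)=\sum_{j=1}^KR_i^{-2}E_i(Q^jx/R_i),\qquad R_1=(K\alpha_1/2)^{1/6},\qquad R_2=(K\alpha_2/8)^{1/4}.
$$

The factor $R_i^{-2}$ keeps all weights equal to 1. For $\|x\|\le20M$ we have $\|x\|/R_i=O(K^{-\gamma})$, so (8) gives

$$
F_1+F_2=\text{constant}-2(r^2-2)^2+O(K^{1-\gamma(t+1)}). \tag{9}
$$

The error tends to zero as $K\to\infty$.

Let $W^+=W$, and let $W^-$ be $W$ rotated by $\pi/K$. The two sums $S^\pm=F_1+F_2+A+W^\pm$ have $O(K)$ wells and are invariant under $Q$. By (7), (9) and Lemma 4, for large $K$ the solid tori

$$
\mathcal T_k=\{1\le r^2\le3,\ |z-10k|\le5\},\qquad k=1,\dots,M,
$$

are traps of both sums.

Let $h_k^\pm(\theta)$ be the maximum of $S^\pm$ on the section of $\mathcal T_k$ at angle $\theta$. These functions are continuous and have period $2\pi/K$. Lemma 4 gives

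$$
h_k^+(0)>h_k^-(0),\qquad h_k^+(\pi/K)<h_k^-(\pi/K).
$$

Thus $h_k^+$ and $h_k^-$ are not both constant. Choose a sign for which $h_k$ is non-constant for at least $M/2$ indices $k$, and call the corresponding sum $S$.

For each such $k$, cut $\mathcal T_k$ at $K$ equally spaced angles where $h_k$ is minimal. By periodicity, $S$ attains its maximum over $\mathcal T_k$ on every piece. It does not attain that value on the cuts or on $\partial\mathcal T_k$, so every piece is a trap. We have at least $MK/2\ge K^{7/6-\gamma}/2$ traps. Take $K$ proportional to $m$ and apply Lemma 3(c) to a well of the ring.

(b) For a sum with unit weights in $\mathbb R^3$, put

$$
\lambda(x)=\sum_ky_k^{-2},\qquad\kappa(x)=\sum_kc_ky_k^{-3}\le\lambda(x).
$$

The Laplacian of the sum is $2\lambda-8\kappa$. We claim that, for large $K$, the sum $S$ of part (a) satisfies

$$
\lambda-2\kappa>0\qquad\text{on }\|x\|\le20M. \tag{10}
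$$

By (8), $\Delta E_1(0)=0$, so $\kappa=\lambda/4$ for $E_1$ at the origin. Hence $\lambda-2\kappa\ge\delta>0$ for $E_1$ on a fixed neighborhood of the origin. The wells of $F_1$ therefore contribute at least $\delta KR_1^{-4}$ to (10), which is of order $K^{1/3}$.

Every other well contributes at least $-y_k^{-2}$. The sum of these $y_k^{-2}$ is $O(KR_2^{-4})=O(1)$ for $F_2$. For the row and the ring it is at most $A+W^\pm<2$, because their $y_k$ are at least 1. This proves (10), which also survives the small perturbation of Lemma 3(c).

For large $K$ all $c_k\ge1$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and define on $\mathbb R^3\times\mathbb R^2$

$$
\tilde S(x,u)=\sum_k\sum_{i=1}^3\frac1{\|x-a_k\|^2+\|u-\sqrt{c_k-1}\,v_i\|^2+1}.
$$

This is a sum of $O(K)$ identical wells, and $\tilde S(x,0)=3S(x)$. Since $\sum_iv_i=0$, the gradient in $u$ vanishes on $u=0$, and so do the mixed second derivatives. Since $\sum_iv_iv_i^T=\frac32I$,

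$$
\nabla_u^2\tilde S(x,0)=\Big(-6\lambda+12\sum_k(c_k-1)y_k^{-3}\Big)I\preceq-6(\lambda-2\kappa)I.
$$

By (10), each maximizer $x$ found in part (a) gives a non-degenerate local maximizer $(x,0)$ of $\tilde S$. Remark 2 covers $n>5$. □

## 4 Minima under a tolerance

We now show that, for fixed $n$ and $\varepsilon$, the count is linear in $m$, and we estimate the factor. Counting prominent features through polynomial approximation is an idea of Yomdin, developed in [6]. Here the approximation is rational. We locate a spherical shell with many minimizers and few wells, keep those wells exactly, and expand the others as in the fast multipole method.

We need two published results.

**R1.** (Grigor'yan, Netrusov and Yau [11, Theorem 1.1].) For a shell $\mathcal A=\{\xi\in\mathbb R^d:\rho\le\|\xi-\zeta\|<R\}$, with $0\le\rho<R<\infty$, write $2\mathcal A=\{\rho/2\le\|\xi-\zeta\|<2R\}$. Given a finite non-atomic Borel measure $\nu$ on $\mathbb R^d$ and an integer $p\ge1$, there are $p$ shells $\mathcal A_i$ such that the sets $2\mathcal A_i$ are disjoint and $\nu(\mathcal A_i)\ge\eta_d\,\nu(\mathbb R^d)/p$. The constant $\eta_d>0$ depends only on $d$.

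**R2.** (Milnor [15, Theorem 3].) A subset of $\mathbb R^n$ defined by weak polynomial inequalities whose degrees add up to $d$ has at most $\frac12(d+2)(d+1)^{n-1}$ connected components.

In the rest of this section $C_n$ denotes constants that depend only on $n$.

**Lemma 6** *Let $\Omega\subset\mathbb R^n$ be a closed ball or a closed spherical shell. Let $G$ be a quotient of polynomials of degree at most $d\ge1$, whose denominator does not vanish on $\Omega$. Let $X\subset\Omega$ be finite. If every path in $\Omega$ between distinct $x,x'\in X$ contains a point where $G<\min\{G(x),G(x')\}$, then $|X|\le C_nd^n$.*

**Proof** Let $\mathcal Z$ consist of the critical points of $G$ in $\Omega$, together with the critical points of its restrictions to the boundary spheres. It is the union of at most three sets, each defined by at most $C_n$ equations and weak inequalities of degree at most $2d$. By R2 it has at most $C_nd^n$ components. By the semi-algebraic Sard theorem [5], $G$ takes finitely many values on $\mathcal Z$, so it is constant on each component.

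For $x\in X$, let $\Omega_x$ be the component of $\{u\in\Omega:G(u)\ge G(x)\}$ that contains $x$. A semi-algebraic set has finitely many components, all path connected [5]. The hypothesis therefore makes the compact sets $\Omega_x$ disjoint.

A maximizer of $G$ on $\Omega_x$ is a local maximizer on $\Omega$, so it belongs to $\mathcal Z$. As $G$ is constant on its component in $\mathcal Z$, that whole component lies in $\Omega_x$. Distinct points of $X$ thus determine distinct components of $\mathcal Z$. □

**Theorem 3** *Let $m\ge1$, $0<\varepsilon\le1/20$ and $L=\ln(1/\varepsilon)$. For every $n\ge1$,*

$$
N_n(m,\varepsilon)\le C_n\,m\,\min\{m,L\}^{n-1}. \tag{11}
$$

*For $n=2,3$, with arbitrary positive weights allowed,*

$$
N_n(m,\varepsilon)\ge C_n^{-1}\,m\,\min\{m^{1/n},\,L/\ln L\}^{n-1}. \tag{12}
$$

**Proof** Let $X$ be an $\varepsilon$-separated set. Lemma 6, with $G=S$ and a large ball, gives $|X|\le C_nm^n$. To prove (11) we may therefore assume $m\ge q=\lceil L\rceil$.

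Choose small disjoint balls $\mathcal B_x\subset\mathbb R^n$, centered at the points $x\in X$, on which $S\ge(1-\varepsilon/2)S(x)$. Let $\nu$ be the sum of their uniform probability measures, regarded as a measure on $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. Apply R1 with $p=\lceil m/q\rceil\le2m/q$. As the doubled shells are disjoint, one of them, $2\mathcal A$, contains at most $q$ of the points $b_k=(a_k,\sqrt{c_k})$, counted with multiplicity. Let $\zeta,\rho,R$ be the center and radii of $\mathcal A$, and let

$$
\Omega=\{x\in\mathbb R^n:\rho\le\|\hat x-\zeta\|\le R\}.
$$

This ball or shell meets at least $\nu(\mathcal A)$ of the balls $\mathcal B_x$. Taking one point from each intersection gives a set $X'\subset\Omega$ with

$$
|X'|\ge\eta_{n+1}\,|X|\,q/(2m). \tag{13}
$$

We approximate $S$ on $\Omega$. Put $\xi=\hat x-\zeta$ and $b=b_k-\zeta$, so that $y_k=\|\xi-b\|^2$. There are three cases.

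- If $b_k\in2\mathcal A$, we keep the well as it is.
- If $\|b\|\ge2R$, we truncate (3) after the term $j=t$. This gives a polynomial in $x$ of degree at most $t$.
- If $\|b\|<\rho/2$, we do the same with $\xi$ and $b$ interchanged. This gives a rational function with denominator $\|\xi\|^{2t+2}$, which is common to all these wells and does not vanish on $\Omega$.

By (4), each truncation has relative error at most $\frac94(t+3)2^{-t}$. This is at most $\varepsilon/8$ for some $t=O(L)$. The resulting rational function $G$ has numerator and denominator of degree $O(t+q)=O(L)$. By A0 it satisfies $|G-S|\le\varepsilon S/8$ on $\Omega$.

Consider a path in $\Omega$ between two points of $X'$, which lie in $\mathcal B_x$ and $\mathcal B_{x'}$. Put $s=\min\{S(x),S(x')\}$, and extend the path to $x$ and $x'$ by segments. By (2), the extended path contains a point $u$ with $S(u)\le(1-\varepsilon)s$. This point cannot lie on the added segments, and

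$$
G(u)\le(1+\varepsilon/8)(1-\varepsilon)s<(1-\varepsilon/8)(1-\varepsilon/2)s.
$$

The last expression is a lower bound for $G$ at both original endpoints. Lemma 6 gives $|X'|\le C_nL^n$, and (13) yields (11).

To prove (12), let $D=\lfloor\delta\min\{m^{1/n},L/\ln L\}\rfloor$, where $\delta>0$ is a small absolute constant. If $D=0$, the bound $N_n(m,\varepsilon)\ge m$, given by $m$ distant wells, suffices. Otherwise, for $\delta$ small enough, $C_0D^n\le m$ and $C_0D\ln(2D)\le L$. Lemmas 5 and 3(a,b) then give

$$
N_n(m,\varepsilon)\ge\left\lfloor\frac m{C_0D^n}\right\rfloor D^{2n-1}\ge\frac{mD^{n-1}}{2C_0}.\qquad\square
$$

**Corollary 1** *For every $n$, $N_n(m)\le C_nm^n$. For $n=2,3$, the largest number of $\varepsilon$-separated minima per weighted well is*

$$
\sup_m\frac{N_n(m,\varepsilon)}m=\big(\ln(1/\varepsilon)\big)^{\,n-1+o(1)}\qquad\text{as }\varepsilon\downarrow0.
$$

**Proof** A finite set of strict local minimizers is $\varepsilon$-separated for some $\varepsilon>0$, so (11) gives the first claim. The second follows from (11), and from (12) with $m\ge L^n$. □

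## 5 Final remarks

The number of local minima of a Shekel function is not bounded by any constant multiple of its number of wells. This holds in the five variables used in [10], even when all wells are translates of one another. On the other hand, a method that distinguishes minima only across barriers of relative height $\varepsilon$ needs a list of length $O(m\ln^{n-1}(1/\varepsilon))$ in fixed dimension. For weighted wells in two or three variables, the exponent of the logarithm cannot be lowered. These are worst-case results, and their constants are too large to predict the count for a given small instance.

Three gaps remain. For $n=2,3$ we have only placed $N_n(m)$ between the orders $m^{n-1+1/n}$ and $m^n$. For $n\ge4$ our weighted lower bounds are those inherited from three variables, and Remark 1 shows why Lemma 2 cannot be extended to improve them. Finally, we do not know whether unit weights allow an exponent larger than $7/6$.
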